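# Minimax Regret of Online Worker Selection without Ground Truth

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner labels a stream of $T$ binary tasks. For each task it hires at most $m$ of $K$ workers of unknown skill and combines their answers. It is never told the true label. We study its regret, counted in wrong labels, against the best $m$ workers combined by their Bayes-optimal vote. We use the one-coin Dawid–Skene model with workers no worse than chance. Let $s\le1/4$ be a lower bound on the Euclidean norm of the skills of the workers ranked third to $m$-th. We show that, up to logarithmic factors, the minimax regret is

$$
\min\left\{T,\ \frac{\sqrt{KT}}{s}+\min\left\{\frac{K\sqrt T}{ms},\ \frac{K^2}{m^2s^3}\right\}\right\}.
$$

The upper bound holds for all parameters, and the algorithm does not know $s$. The matching lower bound holds when $K/m$ exceeds a universal constant and either $K\ge m^2$ or $T\ge K/s^4$. The same algorithm has $O(\log T)$ regret on every fixed instance with three informative workers. It also attains the minimax rate, of order $T^{3/4}$, for arbitrarily weak crowds with no dominant worker.

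**Keywords:** Crowdsourcing, Dawid–Skene Model, Unsupervised Online Learning, Multi-Armed Bandits, Minimax Regret

## 1 Online Worker Selection

Many labeling systems draw on a large pool of annotators, tests or classifiers, but can afford only a few of them per task. If true labels were revealed, choosing among them would be a bandit problem. Usually the true labels are exactly what the system lacks. It can only see which of the hired workers agree.

This creates three difficulties. First, a worker can be evaluated only against other informative workers, and at the start none is known. Second, the evaluators occupy seats in the committee, so they must themselves be nearly optimal hires. Third, the weights of the vote must be learned even when the individual skills cannot be estimated accurately.

Liu and Liu (2015) gave an $O(\log^2T)$ regret bound for label-free worker selection on a fixed instance. To our knowledge, the worst-case regret was not known. We determine it up to logarithmic factors. Our contributions are as follows.

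- We give an algorithm, WSA, whose regret adapts to the strength of the crowd (Theorem 1). It has $O(\log T)$ regret on fixed instances (Corollary 1) and never repeats a task.
- We prove two lower bounds (Theorem 2). They yield the minimax rate in $K$, $m$, $T$ and $s$ stated in the abstract (Corollary 2).
- When no worker dominates, but the crowd may be arbitrarily weak, we show that the minimax regret is $\tilde\Theta(\min\{T,(K^{1/4}+\sqrt{K/m})\,T^{3/4}\})$ (Corollary 3).

### 1.1 Related Work

The model is due to Dawid and Skene (1979). Much of its theory concerns estimation under a given assignment of workers (Gao and Zhou, 2013; Bonald and Combes, 2017; Ma et al., 2018). From the last two works we use the fact that agreement rates are the off-diagonal entries of a rank-one matrix, and that three informative workers identify its factor. Karger et al. (2014) study task assignment when workers cannot be rehired.

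Ho et al. (2013) and Li and Liu (2015) select workers using tasks with known answers. Donmez et al. (2009) use the majority vote as a substitute for the truth. Liu and Liu (2015) obtain their bound by repeatedly assigning test tasks. Their model also differs from ours in that it has no fixed committee size and allows some workers to be worse than chance. Liu and Helmbold (2020) study prediction from peer feedback when all experts are observed.

Choosing actions from confidence intervals on disagreement rates, in place of losses, is a technique from unsupervised sequential selection (Hanawal et al., 2017; Verma, 2022). There the action is a stopping point in a known cascade. In rank-one bandits (Katariya et al., 2017) the observed product of two parameters is itself the reward, whereas our reward is never observed.

We use three further ideas from earlier work. Searching a random subsample exhaustively and then extending the result appears in Rácz and Schiffer (2020). Successive acceptance and rejection appears in Bubeck et al. (2013). Our first lower bound averages over planted subsets, as in Lattimore et al. (2018).

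## 2 Problem Setting

There are $K$ workers with unknown skills $\theta\in[0,1]^K$, and a budget $3\le m\le K$. Worker $i$ is correct with probability $(1+\theta_i)/2$. The learner knows $K$, $m$ and $T$.

> **Protocol.** In each round $t=1,\dots,T$:
> 1. **Environment** draws a uniform label $Y_t\in\{\pm1\}$ and signs $Z_{t,i}\in\{\pm1\}$ with $\mathbb E Z_{t,i}=\theta_i$, all independently.
> 2. **Learner** hires a committee $S_t\subseteq[K]$ with $|S_t|\le m$ and observes $X_{t,i}=Y_tZ_{t,i}$ for $i\in S_t$.
> 3. **Loss.** The learner outputs $\hat Y_t$ and incurs the unobserved loss $\mathbf 1\{\hat Y_t\ne Y_t\}$.

A *rule* $h$ maps the answers of a committee to a label. For a committee with skill vector $x$, define

$$
\mathrm{err}_x(h)=\mathbb P(h(X)\neq Y),\qquad V(x)=1-2\min_h\mathrm{err}_x(h),\qquad \mathrm{exc}_x(h)=\mathrm{err}_x(h)-\tfrac{1-V(x)}2 .
$$

The minimum is attained by the vote with weights $\operatorname{artanh}x_i$ (Nitzan and Paroush, 1982). A weaker worker can be simulated by randomly flipping the answers of a stronger one, so $V$ is nondecreasing in every skill. Hence an optimal committee $S^\star$ consists of the $m$ best workers, with ties broken by index. Write $V^\star=V(\theta_{S^\star})$. The regret is

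$$
\mathfrak R_T(\theta)=\sum_{t=1}^T\Big(\mathbb P(\hat Y_t\ne Y_t)-\tfrac{1-V^\star}{2}\Big).
$$

For a class $\Theta$, the minimax regret $\mathfrak R_T^\star(\Theta)$ is the infimum over learners of $\sup_{\theta\in\Theta}\mathfrak R_T(\theta)$.

We write $\theta_{(1)}\ge\theta_{(2)}\ge\cdots$ for the sorted skills, and $\|\cdot\|$ for the Euclidean or operator norm. We put $L=\log(KT)$ and $D=K+K^2/m^2$. The symbol $\lesssim$ hides universal constants, and $\tilde O,\tilde\Theta$ also hide powers of $L$.

## 3 Conditions for Learning the Optimal Committee

The instances $(b,b',0,\dots,0)$ and $(b',b,0,\dots,0)$ generate the same observations but call for different rules. Learning therefore depends on the workers beyond the best two.

**Definition 1.** The *strength* and the *corroboration* of $\theta$ are

$$
\rho(\theta)=\min\Big\{1,\Big(\sum_{i=1}^m\theta_{(i)}^2\Big)^{1/2}\Big\},\qquad s(\theta)=\min\Big\{1,\Big(\sum_{i=3}^m\theta_{(i)}^2\Big)^{1/2}\Big\}.
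$$

In Sections 3 and 4 we abbreviate them to $\rho$ and $s$. The corroboration can be constant even if every worker has skill of order $1/\sqrt m$.

The next lemma collects the properties of votes that we need. All missing proofs appear in Section 7.

**Lemma 1.** Let $x,y$ be skill vectors of the same length.

- **(a)** Under $x$, the posterior mean $M=\mathbb E[Y\mid X]$ satisfies $\mathbb EM^2\le2\|x\|^2$. Hence $V(x)\le\sqrt2\|x\|$.
- **(b)** For every rule, $|\mathrm{err}_x(h)-\mathrm{err}_y(h)|\le(1+\|x\|)\|x-y\|$.
- **(c)** Let $\varphi_k(u)=V(u,\dots,u)$ for $k$ workers. Then $\varphi_k(0)=0$, and $\varphi_k'\ge\sqrt k/4$ on $[0,1/\sqrt k]$.
- **(d)** Let $y'=(y_2,y_3,\dots)$. If $0<\|y'\|\le y_1/2$, the rule $h(X)=X_1$ has $\mathrm{exc}_y(h)\le2\exp(-y_1^2/(32\|y'\|^2))$. If $y'=0$, its excess is zero.

The negation of a rule is a rule, so every rule has error at most $(1+V^\star)/2$. Thus, for any learner,

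$$
0\le\text{conditional regret of a round}\le V^\star\le\sqrt2\,\rho. \tag{1}
$$

A *panel* is a nonempty set $R$ of workers. Its *vote* is $W_R=\operatorname{sign}(\sum_{i\in R}X_i)\in\{-1,0,1\}$, and its *skill* is $\mu(R)=\mathbb E[YW_R]$. The *agreement* of two disjoint panels is $\mathbb E[W_RW_{R'}]$. Agreements can be estimated without labels.

**Lemma 2.**

- **(a)** The agreement of disjoint panels $R,R'$ equals $\mu(R)\mu(R')$.
- **(b)** If $R$ has $k$ workers, each of skill at least $u$ with $0\le u\le1/\sqrt k$, then $\mu(R)\ge\sqrt k\,u/4$. In particular, $\mu(R)\ge0$.
- **(c)** If $R,R',R''$ are disjoint and each has size at most $m/3$, then $\min\{\mu(R)\mu(R'),\mu(R)\mu(R'')\}\le2\rho s$.

Every panel of positive skill therefore orders the workers outside it correctly. Its unknown skill affects only how fast that order is revealed.

## 4 Algorithm: Worker Selection by Agreement (WSA)

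WSA has two stages. The first finds informative workers and produces a rough ranking. The second refines the committee and the rule, using evaluators who already sit in the committee.

Let $\mathcal G$ be the set of powers of two $g$ with $1\le g\le m/3$. Put $J=|\mathcal G|\lesssim L$ and $\Lambda=1024J+1$. A *block of accuracy $\omega$* hires one committee for $\lceil8L/\omega^2\rceil$ rounds. Both stages use the following subroutine.

> **Scan$(R,P,\omega)$.** Split $P\setminus R$ into as few batches as possible of size at most $m-|R|$. Hire each batch together with $R$ for a block of accuracy $\omega$. The *score* of $i\in P\setminus R$ is its empirical agreement with $R$. Record $i\succ j$ whenever the score of $i$ exceeds that of $j$ by more than $2\omega$.

**Stage 1.** Draw one uniformly random permutation of the workers. For $g\in\mathcal G$ and $k\in\{1,2,4,\dots,g\}$, let $P_k$ consist of its first $\min\{K,\lceil8LkK/g\rceil\}$ workers. We suppress the dependence on $g$. Note that $P_g=[K]$.

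> **Search$(\eta)$.** For each $g\in\mathcal G$, put $\omega_k=\eta\sqrt k/g$ and do the following.
>
> 1. **Single workers.** Split $[K]$ and $P_1$ into groups of size $\lfloor m/2\rfloor$, the last possibly smaller. Hire each union of a group of $[K]$ and a group of $P_1$ for a block of accuracy $\omega_g$. Among pairs $(i,j)$ with $j\in P_1$ and $i\ne j$, take one with the largest empirical agreement. The panels $\{i\}$ and $\{j\}$ are *anchors*.
> 2. **Seeds.** If $|P_1|>m$, put $k_0=1$ and hire each union of two groups of $P_1$. Otherwise let $k_0$ be the largest $k$ with $|P_k|\le m$, and hire $P_{k_0}$. Use blocks of accuracy $\omega_{k_0}$. The *seeds* are two disjoint $k_0$-subsets of $P_{k_0}$ with the largest empirical agreement.
> 3. **Growth.** Start from each seed $R$. While $k=|R|<g$, run Scan$(R,P_k,\omega_k)$ and replace $R$ by the $2k$ workers with the highest scores. The two final panels are also anchors.
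> 4. **Check.** For each of the four anchors $R$, run Scan$(R,[K],\omega_g)$. Split the $2g$ workers with the highest scores into panels $R',R''$ of size $g$. Run Scan$(R',[K],\omega_g)$ and Scan$(R'',[K],\omega_g)$. Then hire $R\cup R'\cup R''$ for a block of accuracy $\eta$. The check *passes* if the empirical agreements of $R$ with both $R'$ and $R''$ are at least $\Lambda\eta$.

If a pair occurs in several blocks of one step, its first block is used. Stage 1 runs Search$(\eta)$ for $\eta=1,\frac12,\frac14,\dots$, and ends after the first call in which a check passes. It returns a *ranking* of all workers that is consistent with every recorded relation $\succ$. The labels output in this stage are arbitrary.

**Stage 2.** We maintain a set $A$ of accepted workers and a set $U$ of undecided workers, starting from $A=\emptyset$ and $U=[K]$. Put $q=m-|A|$. A committee is *admissible* if it consists of $A$ and $q$ members of $U$. Let $Q(y)$ be the matrix $yy^\top$ with its diagonal set to zero, and let $C_0$ be a sufficiently large universal constant.

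> **Phase $\ell=1,2,\dots$** Put $\varepsilon_\ell=2^{-\ell}$. The *base committee* consists of $A$ and the first $q$ members of $U$ in the ranking.
>
> 1. **Compare** (if $q\ge1$). For each $g\in\mathcal G$, split the first $3g$ members of the base committee, in ranking order, into three panels of size $g$, each with at most $\lceil q/3\rceil$ members of $U$. For each such panel $R$ with $|R\cap U|<q$, run Scan$(R,U,\varepsilon_\ell/\sqrt q)$ with admissible committees. That is, use batches of size $q-|R\cap U|$, pad the last one from $U\setminus R$, and hire each together with $A\cup R$.
> 2. **Fit.** Hire the base committee for $N=\lceil C_0KL/\varepsilon_\ell^2\rceil$ rounds. From these rounds compute $\hat Q=N^{-1}\sum_tX_tX_t^\top-I$ and
> $$\mathcal C=\{y\in[0,1]^m:\|Q(y)-\hat Q\|\le\varepsilon_\ell(1+\|y\|)\}.$$
> If some rule has error at most $1/T$ under every $y\in\mathcal C$, *commit* to that rule and the base committee for all remaining rounds. Otherwise let $h_\ell$ minimize $\max_{y\in\mathcal C}\mathrm{exc}_y(h)$.
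> 3. **Eliminate** (if $q\ge1$). Use the relations recorded in this phase, simultaneously for all $i\in U$. Move $i$ to $A$ if $i\succ j$ for at least $|U|-q$ workers $j\in U$. Discard $i$ if $j\succ i$ for at least $q$ workers $j\in U$.

Let $A_\ell,U_\ell,q_\ell$ be the values at the start of phase $\ell$. In phase 1 the labels are arbitrary. In phase $\ell+1$ they are given by $h_\ell$. Members of $A_\ell$ keep their seats in that rule. The other members of the current committee belong to $U_\ell$, and they fill the remaining seats in any fixed order. If a step cannot be carried out, WSA continues arbitrarily. This never happens on the event $\mathcal E$ defined below.

### 4.1 Regret Analysis

The analysis singles out one panel size. Define

$$
\sigma=\max_{g\in\mathcal G}\min\{1,\sqrt g\,\theta_{(3g)}\},\qquad \tau=\sigma/\sqrt{g^\star},\qquad a=\max\{\theta_{(1)},\sigma\},
$$

where $g^\star$ attains the maximum. Each rank in $\{3,\dots,m\}$ lies in $[3g,6g)$ for some $g\in\mathcal G$. Therefore

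$$
s^2\le3J\sigma^2,\qquad \rho^2\le2\theta_{(1)}^2+s^2\le5Ja^2,\qquad \rho s\le4Ja\sigma. \tag{2}
$$

Call the $3g^\star$ best workers *good*. They belong to $S^\star$ and have skill at least $\tau$. Call a worker *bad* if its skill is below $\tau/2$. By Lemma 2(b),

$$
\mu(R)\ge\sqrt{|R|}\,\tau/8\quad\text{if }|R|\le g^\star\text{ and }R\text{ contains no bad worker}. \tag{3}
$$

Let $\mathcal E$ be the event on which the following three statements hold.

- For $g=g^\star$, each $P_k$ contains at least $3k$ good workers.
- Every empirical agreement computed from a block of accuracy $\omega$ is within $\omega$ of its mean, except that in the seed step the allowed error is $\sqrt{k_0}\,\omega$.
- In every phase, $\mathcal C$ contains the skill vector of the base committee.

**Lemma 3.** $\mathbb P(\mathcal E^c)\lesssim1/T$.

The expected score of worker $i$ is $\mu(R)\theta_i$. So on $\mathcal E$, every scan satisfies, for $i,j\in P\setminus R$,

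$$
i\succ j\ \Longrightarrow\ \theta_i>\theta_j,\qquad\qquad \mu(R)(\theta_i-\theta_j)>4\omega\ \Longrightarrow\ i\succ j. \tag{4}
$$

The first implication holds however weak $R$ is. WSA can therefore pool the relations from all its guesses without knowing which guess is right.

**Lemma 4 (Search).** On $\mathcal E$, Stage 1 uses $\lesssim L^9D/(\rho s)^2$ rounds. If it ends before the horizon, its ranking puts every good worker before every bad worker.

**Lemma 5 (Elimination).** On $\mathcal E$, the following hold in every phase $\ell$.

- **(a)** $A_\ell\subseteq S^\star\subseteq A_\ell\cup U_\ell$.
- **(b)** None of the first $3g^\star$ members of the base committee is bad.
- **(c)** If $\ell\ge2$ and $q_\ell\ge1$, any two skills in $U_\ell$ differ by at most $128\varepsilon_\ell/(\sigma\sqrt{q_\ell})$.

**Lemma 6 (Aggregation).** Suppose phase $\ell$ ends without a commitment, and let $x$ be the skill vector of its base committee. On $\mathcal E$,

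$$
\|x\|\le6\sqrt L\qquad\text{and}\qquad\mathrm{exc}_x(h_\ell)\lesssim L^{3/2}\varepsilon_\ell/\sigma+1/T .
$$

**Remark 1.** Lemma 6 does not follow from estimating the skills. The committees $(\frac12,s,s)$ and $(\frac14,2s,2s)$ differ in a single agreement, by $3s^2$. Telling them apart takes order $s^{-4}$ tasks. For small $s$, however, both call for the same rule.

We can now state the regret bound.

**Theorem 1.** For all $3\le m\le K$, all $T\ge1$, and every $\theta$ with $s(\theta)>0$, WSA satisfies

$$
\mathfrak R_T(\theta)\lesssim L^9\left(\frac{\sqrt{KT}}{s}+\min\Big\{\rho T,\ \frac{K^2}{m^2\rho s^2}\Big\}\right).
$$

*Proof.* The regret is the expected sum of the conditional regrets of the rounds. By Lemma 3, $\mathcal E^c$ contributes $O(1)$. We bound the sum on $\mathcal E$.

By (1) and Lemma 4, Stage 1 contributes

$$
\lesssim\rho\min\Big\{T,\frac{L^9D}{\rho^2s^2}\Big\}\le L^9\left(\min\Big\{\rho T,\frac{K}{\rho s^2}\Big\}+\min\Big\{\rho T,\frac{K^2}{m^2\rho s^2}\Big\}\right).
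$$

The first minimum is at most the geometric mean of its terms, which is $\sqrt{KT}/s$.

Rounds after a commitment contribute at most $1$ in total. Consider any other round of phase $\ell+1$, with $\ell\ge2$. Let $x$ be the skill vector of the base committee of phase $\ell$. Both the current committee and $S^\star$ are admissible for phase $\ell$. Seat them as in $h_\ell$, and call their skill vectors $\tilde x$ and $x^\star$. Each differs from $x$ in at most $q_\ell$ seats, all occupied by members of $U_\ell$. By Lemma 5(c), both are within distance $128\varepsilon_\ell/\sigma$ of $x$. Lemmas 1(b) and 6 give

$$
\mathrm{err}_{\tilde x}(h_\ell)-\min_h\mathrm{err}_{x^\star}(h)\le\mathrm{exc}_x(h_\ell)+(1+\|x\|)\frac{256\varepsilon_\ell}{\sigma}\lesssim\frac{L^{3/2}\varepsilon_{\ell+1}}\sigma+\frac1T .
$$

The corresponding bound for phases 1 and 2 is trivial, since $\sigma\le1$.

Each scan in phase $\ell$ has batches of size at least $q/2$. Indeed, $q-\lceil q/3\rceil\ge q/2$ for $q\ge2$, and the size is $1$ for $q=1$. A scan thus uses at most $3K/q$ blocks, each of length $\lesssim Lq/\varepsilon_\ell^2$. The number $T_\ell$ of rounds played in the phase therefore satisfies $T_\ell\lesssim\min\{T,JLK/\varepsilon_\ell^2\}$. Summing two geometric series gives $\sum_\ell T_\ell\varepsilon_\ell\lesssim\sqrt{JLKT}$. By (2), Stage 2 contributes $\lesssim JL^2\sqrt{KT}/s$. ∎

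**Corollary 1.** For fixed $K$, $m$ and $\theta$ with $\theta_{(3)}>0$, WSA has $\mathfrak R_T(\theta)=O(\log T)$.

## 5 Lower Bounds

The first construction makes it hard to compare similar workers. The second makes it hard to find any informative worker.

**Theorem 2.** There is a universal constant $c_0$ such that the following hold for $m\ge3$, $K\ge c_0m$, $0<s\le1/4$, every $T$ and every learner.

- **(a)** There is an instance with $\theta_{(1)}=\dots=\theta_{(m)}$ and $s(\theta)\ge s$ on which
$$\mathfrak R_T(\theta)\gtrsim\min\{sT,\ \sqrt{KT}/s\}.$$
- **(b)** For every $b\in[s,1/2]$, there is a permutation $\theta$ of $(b,s,s,0,\dots,0)$ on which
$$\mathfrak R_T(\theta)\gtrsim\min\{bT,\ K^2/(m^2bs^2)\}.$$

**Corollary 2.** Let $\Theta_s=\{\theta:s(\theta)\ge s\}$, with $0<s\le1/4$ and $K\ge c_0m$. If $K\ge m^2$ or $T\ge K/s^4$, then

$$
\mathfrak R_T^\star(\Theta_s)=\tilde\Theta\left(\min\left\{T,\ \frac{\sqrt{KT}}s+B\right\}\right),\qquad B=\min\left\{\frac{K\sqrt T}{ms},\ \frac{K^2}{m^2s^3}\right\}.
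$$

*Proof.* The minimum in Theorem 1 is at most the geometric mean of its terms, and hence at most $K\sqrt T/(ms)$. It is also at most $K^2/(m^2s^3)$, because $\rho(\theta)\ge s(\theta)\ge s$. This gives the upper bound.

Apply Theorem 2(b) with $b$ equal to the point of $[s,1/2]$ nearest to $K/(ms\sqrt T)$. This gives a lower bound of order $\min\{T,B\}$. If $T\ge K/s^4$, Theorem 2(a) supplies the term $\sqrt{KT}/s$. Otherwise $K\ge m^2$ and $T<K^2/(m^2s^4)$. Then $B=K\sqrt T/(ms)\ge\sqrt{KT}/s$, so the first lower bound suffices. ∎

**Corollary 3.** Let $\Theta_{\rm bal}=\{\theta:\theta_{(1)}\le2s(\theta)\}$ and $K\ge c_0m$. For every $T$,

$$
\mathfrak R_T^\star(\Theta_{\rm bal})=\tilde\Theta\Big(\min\Big\{T,\ \big(K^{1/4}+\sqrt{K/m}\big)T^{3/4}\Big\}\Big).
$$

*Proof.* On this class $\rho(\theta)\le3s(\theta)$. By (1), the regret of WSA is $O(s(\theta)T)$. By Theorem 1, it is also $\tilde O(\sqrt{DT}/s(\theta))$ when $s(\theta)>0$. The geometric mean of these bounds is $\tilde O(D^{1/4}T^{3/4})$.

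For the lower bound, use Theorem 2(a) with $s=\min\{\frac14,(K/T)^{1/4}\}$, and Theorem 2(b) with $b=s=\min\{\frac14,(K^2/(m^2T))^{1/4}\}$. All these instances lie in $\Theta_{\rm bal}$. ∎

**Discussion on optimality of WSA.** When $K$ is much larger than $m^2$, Corollary 2 describes four regimes. The endpoints below are up to constants.

| Horizon | Minimax regret, up to logarithms |
|---|---|
| $T\le K^2/(m^2s^2)$ | $T$ |
| $K^2/(m^2s^2)\le T\le K^2/(m^2s^4)$ | $K\sqrt T/(ms)$ |
| $K^2/(m^2s^4)\le T\le K^3/(m^4s^4)$ | $K^2/(m^2s^3)$ |
| $T\ge K^3/(m^4s^4)$ | $\sqrt{KT}/s$ |

Even if $Y_t$ is revealed after each round, the proof of Theorem 2(a) gives a lower bound of order $\min\{sT,\sqrt{KT}\}$. For constant $s$ and $\sqrt K\le m\le K/c_0$, ground truth can therefore improve the minimax regret by at most logarithmic factors, at every horizon.

## 6 Summary and Future Directions

The absence of ground truth has two costs. Comparisons between workers lose a factor $1/s$ in accuracy, and the first informative workers must be found together. WSA pays each cost at the optimal order, up to logarithms, in the ranges of Corollaries 2 and 3.

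Our bounds do not determine the rate when $K<c_0m$, or the rate on $\Theta_s$ when both $m>\sqrt K$ and $T<K/s^4$. We have not optimized the logarithms. The seed step and the choice of $h_\ell$ use exhaustive searches that are not polynomial in $m$, and an efficient algorithm with the same regret remains open. So do extensions to workers who are worse than chance or whose errors depend on the label.

## 7 Appendix

We use the following fact repeatedly. For $\pm1$-valued variables with means $u$ and $v$, the KL divergence is at most the $\chi^2$ divergence, so

$$
\mathrm{KL}(u\,\|\,v)\le\frac{(u-v)^2}{1-v^2}. \tag{5}
$$

### Missing proofs from Section 3

**Proof of Lemma 1.**

(a) Pinsker's inequality, the independence of the answers given $Y$, and (5) give

$$
\tfrac12\mathbb EM^2\le I(Y;X)\le\sum_iI(Y;X_i)\le\|x\|^2 .
$$

Also $V(x)=\mathbb E|M|$.

(b) It suffices to bound the total variation distance between the two product laws of $Z$. At most $4\|x\|^2$ coordinates have $x_i>1/2$. They contribute at most $\frac12\sum_{i:x_i>1/2}|x_i-y_i|\le\|x\|\|x-y\|$. By (5) and Pinsker's inequality, the other coordinates contribute at most $\|x-y\|$.

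(c) For equal skills, the majority vote is optimal. If $k=2j+1$, the derivative with respect to one worker's skill is the probability that the others tie. Thus, for $u\le1/\sqrt k$,

$$
\varphi_k'(u)=k\binom{2j}{j}4^{-j}(1-u^2)^j\ge\sqrt{k/2}\;e^{-1/2}.
$$

Here we used $\binom{2j}{j}4^{-j}\ge(2k)^{-1/2}$ and $(1-1/k)^{k-1}\ge e^{-1}$. If $k$ is even, breaking ties at random is equivalent to deleting a random voter, so $\varphi_k=\varphi_{k-1}$. In both cases $\varphi_k'\ge e^{-1/2}\sqrt k/2\ge\sqrt k/4$.

(d) If $y_1=1$ or $y'=0$, the rule is optimal. Otherwise put $w_i=\operatorname{artanh}y_i$. Then $w_1\ge y_1$, and $w_i\le2y_i$ for $i\ge2$. The optimal vote equals $X_1$ unless $|\sum_{i\ge2}w_iZ_i|\ge y_1$. This sum has mean between $0$ and $2\|y'\|^2\le y_1/2$. Hoeffding's inequality, with deviation $y_1/2$ and $\sum_{i\ge2}w_i^2\le4\|y'\|^2$, gives the claim. ∎

**Proof of Lemma 2.** We have $YW_R=\operatorname{sign}(\sum_{i\in R}Z_i)$. These variables are independent for disjoint panels, which gives (a). Their means are nondecreasing in each skill, so $\mu(R)\ge\varphi_k(u)$, and Lemma 1(c) gives (b).

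For (c), each of the three panels has skill at most $V^\star\le\sqrt2\rho$. One of them contains neither of the two best workers. It has at most $m/3\le m-2$ members, so by Lemma 1(a) its skill is at most $\sqrt2s$. This panel occurs in at least one of the two products. ∎

### Missing proofs from Section 4

We use the standard concentration bounds for the mean and covariance of sub-Gaussian vectors (see Vershynin, 2012, in particular Theorem 5.39 and Remark 5.40).

**Fact 1.** Let $\xi_1,\dots,\xi_N\in\mathbb R^m$ be i.i.d., with independent centered coordinates bounded by $2$ in absolute value. Let $u\ge1$ and $N\ge m+u$. With probability at least $1-4e^{-u}$, both $\|N^{-1}\sum_t\xi_t\|$ and $\|N^{-1}\sum_t\xi_t\xi_t^\top-\mathbb E\xi_1\xi_1^\top\|$ are $\lesssim\sqrt{(m+u)/N}$.

**Proof of Lemma 3.** Let $g=g^\star$. If $P_k=[K]$, it contains all $3g\ge3k$ good workers. Otherwise the number of good workers in $P_k$ is hypergeometric with mean at least $24Lk$. The Chernoff bound also holds without replacement (Hoeffding, 1963), so this number is below half its mean with probability at most $e^{-3L}$. There are at most $K$ values of $k$.

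The committee and the list of agreements computed in a block are fixed before the block starts. By Hoeffding's inequality, an empirical agreement errs by more than $\sqrt k\,\omega$ with conditional probability at most $2(KT)^{-4k}$. A seed block computes at most $K^{2k_0}$ agreements, and any other block at most $K^2$. There are at most $T$ blocks, so the total failure probability is $O(1/T)$.

In a fitting step, write $Z_t=x+\xi_t$ on the base committee, and let $\bar\xi$ be the average of the $\xi_t$. Then

$$
\hat Q-Q(x)=x\bar\xi^\top+\bar\xi x^\top+\Big(N^{-1}\sum_t\xi_t\xi_t^\top-\mathbb E\xi_1\xi_1^\top\Big).
$$

Apply Fact 1 with $u=2L$. For large $C_0$, we get $x\in\mathcal C$ except with probability $4(KT)^{-2}$. There are at most $T$ phases. ∎

**Proof of Lemma 4.** We work on $\mathcal E$.

*Step 1: the search succeeds once $\eta$ is small.* Suppose $\eta\le a\sigma/128$, and consider $g=g^\star$. We claim that Search$(\eta)$ records $i\succ j$ for every good $i$ and bad $j$, and that one of its checks has

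$$
\mu(R)\ge a/16,\qquad\mu(R'),\ \mu(R'')\ge\sigma/8. \tag{6}
$$

*Case I: $\theta_{(1)}\le2\sigma$.* Then $a\le2\sigma$, so $\eta\le\sigma^2/64$ and $\omega_k\le\sqrt k\,\tau^2/64$.

Put $k=k_0$. The set $P_k$ contains two disjoint panels of $k$ good workers. By Lemma 2, their agreement is at least $k\tau^2/16$. The agreement of the seeds is therefore at least

$$
k\tau^2/16-2\sqrt k\,\omega_k\ge k\tau^2/32 .
$$

Hence one seed has skill at least $\sqrt k\,\tau/8$.

Now let $R$ be any panel of size $k$ with $\mu(R)\ge\sqrt k\,\tau/8$. For good $i$ and bad $j$,

$$
\mu(R)(\theta_i-\theta_j)>\sqrt k\,\tau^2/16\ge4\omega_k. \tag{7}
$$

By (4), every good worker in $P_k\setminus R$ outscores every bad one in Scan$(R,P_k,\omega_k)$. There are at least $2k$ such good workers, so none of the $2k$ highest scorers is bad. If $2k\le g$, then by (3) they form a panel of skill at least $\sqrt{2k}\,\tau/8$.

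By induction, some anchor $R$ of size $g$ has skill at least $\sigma/8\ge a/16$. The same argument with $k=g$ shows that $R'$ and $R''$ contain no bad worker, which gives (6). For any good $i$ and bad $j$, one of the three disjoint panels $R,R',R''$ contains neither. By (7), its scan records $i\succ j$.

*Case II: $\theta_{(1)}>2\sigma$.* Then $a=\theta_{(1)}$ and $\omega_g\le a\tau/128$.

The set $P_1$ contains a good worker other than the best worker. So the pair $(i,j)$ selected in the first step of Search has

$$
\theta_i\theta_j\ge a\tau-2\omega_g\ge2\omega_g .
$$

If $j$ is not the best worker, the pair formed by the best worker and $j$ was also a candidate. In that case $a\theta_j\le\theta_i\theta_j+2\omega_g\le2\theta_i\theta_j$, so $\theta_i\ge a/2$. Either way, some anchor $R$ is a single worker of skill at least $a/2>\tau$.

A good and a bad worker differ in skill by more than $\tau/2$, and $a\tau/4\ge4\omega_g$. The scan with $R$ therefore orders every good–bad pair outside $R$. At least $3g-1\ge2g$ good workers lie outside $R$, so $R'$ and $R''$ contain no bad worker. This gives (6).

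It remains to order the anchor, which is not bad, against the bad workers. Their skills differ by more than $a/2-\tau/2\ge a/4$. The panel $R'$ contains none of them, and $(\sigma/8)(a/4)\ge4\eta\ge4\omega_g$. Its scan records the required relations. This proves the claim.

*Step 2: stopping.* If any check passes, Lemma 2(c) and (2) give

$$
(\Lambda-1)\eta\le2\rho s\le8Ja\sigma .
$$

Thus $\eta\le a\sigma/128$, and Step 1 applies to that call. By (4), the recorded relations are acyclic. So a consistent ranking exists, and it puts all good workers before all bad ones.

Conversely, suppose $\eta\le a\sigma/(128(\Lambda+1))$. The check in (6) then has empirical agreements at least $a\sigma/128-\eta\ge\Lambda\eta$, so it passes. Every call that is started therefore has

$$
\eta\ge\frac{a\sigma}{256(\Lambda+1)}\gtrsim\frac{\rho s}{J^2}. \tag{8}
$$

*Step 3: duration.* Fix $g$ and $\eta$. A block of accuracy $\omega_k$ has length $n_k\lesssim Lg^2/(k\eta^2)$, and $|P_k|\lesssim LkK/g$. The first step of Search takes

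$$
\lesssim\frac Km\Big(1+\frac{LK}{gm}\Big)\frac{Lg}{\eta^2}\lesssim\frac{L^2D}{\eta^2}
$$

rounds.

If $|P_1|>m$, the seed step takes $\lesssim(|P_1|/m)^2n_1\lesssim L^3K^2/(m^2\eta^2)$ rounds. Otherwise it uses one block. In that case either $k_0=g$ or $m<|P_{2k_0}|\lesssim Lk_0K/g$, and both imply $g^2/k_0\lesssim LK$. So the seed step always takes $\lesssim L^3D/\eta^2$ rounds. In particular, $n_k\le n_{k_0}\lesssim L^3D/\eta^2$ for all $k\ge k_0$.

A scan of $P_k$ with $k\ge k_0$ takes

$$
\lesssim\Big(1+\frac{|P_k|}m\Big)n_k\lesssim\frac{L^3D}{\eta^2}+\frac{L^2Kg}{m\eta^2}\lesssim\frac{L^3D}{\eta^2}
$$

rounds. This covers the scans in the checks, since $P_g=[K]$. The last block of a check takes $\lesssim L/\eta^2$ rounds.

A call contains $O(J^2)$ of these operations, so it takes $\lesssim J^2L^3D/\eta^2$ rounds. Summing over the values of $\eta$ allowed by (8) gives $\lesssim J^6L^3D/(\rho s)^2$. ∎

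**Proof of Lemma 5.**

(a) We use induction on $\ell$. If the inclusions hold, $S^\star\cap U$ consists of $q$ best members of $U$. A worker of $U\setminus S^\star$ is strictly better than at most $|U|-q-1$ members of $U$, so by (4) it is not accepted. A worker of $U\cap S^\star$ is strictly worse than at most $q-1$ members of $U$, so it is not discarded.

(b) Let $F$ be the set of workers ranked before all bad workers. It is an initial segment of the ranking, and by Lemma 4 it contains every good worker. The base committee takes the first $q$ members of $U$, so it contains at least as many members of $F$ as any admissible committee. By (a), $S^\star$ is admissible, and it contains at least $3g^\star$ members of $F$. Hence the first $3g^\star$ members of the base committee lie in $F$.

(c) Consider a phase with $q\ge1$ and accuracy $\varepsilon$. By (b) and (3), its three panels of size $g^\star$ have skill at least $\sigma/8$. If $q\ge2$, all three are scanned. If $q=1$, at least two lie inside $A$ and are scanned. In both cases, any two members of $U$ are avoided by one of the scanned panels. By (4), every pair in $U$ whose skills differ by more than

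$$
\delta=\frac{32\varepsilon}{\sigma\sqrt q}
$$

is ordered.

If $|U|=q$, all of $U$ is accepted. Otherwise let $u_1\ge u_2\ge\cdots$ be the skills in $U$. Workers with skill below $u_q-\delta$ are discarded, and those with skill above $u_{q+1}+\delta$ are accepted. The remaining skills differ by at most $2\delta$. Apply this to phase $\ell-1$, using $\varepsilon_{\ell-1}=2\varepsilon_\ell$ and $q_{\ell-1}\ge q_\ell$. ∎

The proof of Lemma 6 needs a stability property of the agreement matrix.

**Lemma 7.** Let $x,y\in[0,1]^m$, with $x_1\ge\dots\ge x_m$ and $\|Q(x)-Q(y)\|\le\zeta$. Put $r_j=(\sum_{i\ge j}x_i^2)^{1/2}$, and suppose $r_3>0$.

- **(a)** If $\zeta\le r_2r_3/12$, then $\|x-y\|\lesssim\zeta r_1/(r_2r_3)$.
- **(b)** If $\zeta\le x_1r_3/3$, then $y_1>0$, and $y'=(y_2,\dots,y_m)$ satisfies
$$\frac{\|y'\|}{y_1}\le\frac{8r_2}{x_1}+\frac{16\zeta}{x_1r_3}.$$

*Proof.* (a) Deal the coordinates in turn into three sets $I_1,I_2,I_3$. Let $\alpha_k=\|x_{I_k}\|$ and $\beta_k=\|y_{I_k}\|$. Since $x$ is sorted, $\alpha_k\ge r_k/\sqrt3$. For $k\ne l$, taking the corresponding block of $Q(x)-Q(y)$ gives

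$$
\|x_{I_k}x_{I_l}^\top-y_{I_k}y_{I_l}^\top\|\le\zeta\le\kappa\alpha_k\alpha_l,\qquad\kappa=\frac{3\zeta}{r_2r_3}\le\frac14. \tag{9}
$$

Thus each ratio $\beta_k\beta_l/(\alpha_k\alpha_l)$ lies in $[1-\kappa,1+\kappa]$. Multiplying two of these ratios and dividing by the third gives $|\beta_k/\alpha_k-1|\lesssim\kappa$.

Next, multiply the block in (9) on the left by the projection onto the orthogonal complement of $y_{I_k}$. This shows that the sine of the angle between $x_{I_k}$ and $y_{I_k}$ is at most $\kappa$. Both vectors are nonnegative, so the angle is at most $\pi/2$, and their normalizations are within distance $\sqrt2\kappa$. Hence $\|x_{I_k}-y_{I_k}\|\lesssim\kappa\alpha_k$. Summing squares over $k$ proves (a).

(b) Deal the coordinates $2,\dots,m$ alternately into $I_2,I_3$, and define $\alpha_k,\beta_k$ as before. Now $\alpha_k\ge r_k/\sqrt2$. The first row of $Q(x)-Q(y)$ gives

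$$
y_1\beta_k\ge x_1\alpha_k-\zeta\ge x_1\alpha_k/2\quad(k=2,3),\qquad y_1\|y'\|\le x_1r_2+\zeta\le2x_1r_2 .
$$

In particular $y_1>0$. The block $(I_2,I_3)$ gives $\beta_2\beta_3\le\alpha_2\alpha_3+\zeta$. Therefore

$$
\frac{x_1^2}{y_1^2}\le\frac{4\beta_2\beta_3}{\alpha_2\alpha_3}\le4\Big(1+\frac{2\zeta}{r_2r_3}\Big).
$$

Substitute this into $\|y'\|/y_1\le2x_1r_2/y_1^2$. ∎

**Proof of Lemma 6.** Write $\varepsilon=\varepsilon_\ell$, sort the seats so that $x$ is nonincreasing, and define $r_j$ as in Lemma 7. By Lemma 5(b),

$$
r_3\ge\sqrt{3g^\star-2}\;\tau/2\ge\sigma/2 .
$$

Let $y\in\mathcal C$. Since $x\in\mathcal C$, we have $\|Q(x)-Q(y)\|\le\varepsilon(2+\|x\|+\|y\|)$. Also $\|Q(y)\|\ge\|y\|^2-1$ and $\|Q(x)\|\le\|x\|^2$. These imply $\|y\|^2-\|y\|\le\|x\|^2+\|x\|+3$, so $\|y\|\le\|x\|+3$. Hence

$$
\|Q(x)-Q(y)\|\le\zeta:=\varepsilon(5+2\|x\|)\qquad\text{for all }y\in\mathcal C. \tag{10}
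$$

Suppose $\|x\|>6\sqrt L$, and put $v=x/\|x\|$. For $y\in\mathcal C$,

$$
(v^\top y)^2\ge v^\top Q(y)v\ge\|x\|^2-1-\zeta\ge\|x\|^2/2 .
$$

Since $v^\top y\ge0$, Hoeffding's inequality shows that the rule $\operatorname{sign}(v^\top X)$, with any tie-breaking, has error at most $\exp(-\|x\|^2/4)\le1/T$ throughout $\mathcal C$. WSA would then have committed. So $\|x\|\le6\sqrt L$, and $\zeta\le17\sqrt L\,\varepsilon$.

It now suffices to show $\mathrm{exc}_x(h_\ell)\lesssim L\zeta/r_3+1/T$. By the definition of $h_\ell$, every rule $h$ satisfies

$$
\mathrm{exc}_x(h_\ell)\le\max_{y\in\mathcal C}\mathrm{exc}_y(h). \tag{11}
$$

Put $\Gamma=120\sqrt L$. There are three cases.

*Case I: $r_1r_3\le12\Gamma\zeta$.* Under $x$, every rule has excess at most $V(x)\le\sqrt2r_1\lesssim\Gamma\zeta/r_3$.

*Case II: $r_1r_3>12\Gamma\zeta$ and $r_1\le\Gamma r_2$.* Lemma 7(a) applies and gives $\|x-y\|\lesssim\Gamma\zeta/r_3$ for all $y\in\mathcal C$. By Lemma 1(b), an optimal rule for $x$ has excess at most $2(1+\|x\|)\|x-y\|\lesssim L\zeta/r_3$ under $y$. Apply (11).

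*Case III: $r_1r_3>12\Gamma\zeta$ and $r_1>\Gamma r_2$.* Then $x_1\ge r_1/2$, and Lemma 7(b) applies. For all $y\in\mathcal C$ it gives

$$
\frac{\|y'\|}{y_1}\le\frac{20}\Gamma=\frac1{6\sqrt L}.
$$

By Lemma 1(d), following the first worker has excess at most $2/T$ throughout $\mathcal C$. Apply (11). ∎

**Proof of Corollary 1.** Here constants may depend on $K,m,\theta$, but not on $T$. The event $\mathcal E^c$ and the rounds after a commitment contribute $O(1)$, so we consider the other rounds on $\mathcal E$.

By (8), Stage 1 makes $O(1)$ calls. Each has $O(1)$ blocks, because all the sets involved have at most $K$ workers. Each block has length $O(L)$. Likewise, any fixed number of phases lasts $O(L)$ rounds.

For all $\ell$ above a constant, Lemma 5(c) shows that either $q_\ell=0$ or all skills in $U_\ell$ are equal. Every admissible committee then has the same seated skill vector $x$ as $S^\star$. Moreover, (10) and Lemma 7(a) put $\mathcal C$ within distance $O(\varepsilon_\ell)$ of $x$. Lemma 1(b) and (11) give $\mathrm{exc}_x(h_\ell)=O(\varepsilon_\ell)$. There are finitely many rules and committees, so this excess is zero for all $\ell$ above a constant. Later phases have no regret. ∎

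### Missing proofs from Section 5

**Proof of Theorem 2(a).** Put

$$
u=\frac{2s}{\sqrt m},\qquad\Delta=\min\Big\{u,\ \frac cs\sqrt{\frac K{mT}}\Big\},
$$

where $c$ is a small universal constant. For $H\subseteq[K]$, let $\theta^H$ equal $u+\Delta$ on $H$ and $u$ elsewhere, and write $\mathbb E_H$ for expectation under $\theta^H$. Note that $u+\Delta\le4s/\sqrt m\le1/\sqrt m$. If $|H|=m$, the top $m$ skills are equal and $s(\theta^H)\ge\sqrt{m-2}\,u\ge s$. We draw $H$ uniformly among the $m$-sets.

*Regret of a round.* By Lemma 1(c), $V^\star\ge\varphi_m(u)+\sqrt m\,\Delta/4$. By Lemma 1(b), with $x=(u,\dots,u)$ and $\|x\|\le1/2$, a committee containing $j$ members of $H$ has value at most $\varphi_m(u)+3\sqrt j\,\Delta$. Let $f$ be the expectation of $j/m$, averaged over rounds and over $H$. By Jensen's inequality, the average regret is at least

$$
\frac{T\sqrt m\,\Delta}2\Big(\frac14-3\sqrt f\Big). \tag{12}
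$$

*Information in a round.* Fix $i\in H$, and compare $\theta^{H\setminus\{i\}}$ with $\theta^H$. Only rounds that hire $i$ distinguish them. In such a round, let $M$ be the posterior mean of $Y$ given the other hired answers. Those answers have the same law in both instances, and $\mathbb EM^2\le32s^2$ by Lemma 1(a). Given them, $X_i$ has mean $uM$ or $(u+\Delta)M$. By (5), the KL divergence of the round is at most

$$
\tfrac32\Delta^2\,\mathbb EM^2\le48\Delta^2s^2 .
$$

Let $N_i$ count the rounds that hire $i$. The chain rule and Pinsker's inequality give

$$
\frac{\mathbb E_HN_i}T\le\frac{\mathbb E_{H\setminus\{i\}}N_i}T+\sqrt{24\Delta^2s^2\,\mathbb E_{H\setminus\{i\}}N_i}. \tag{13}
$$

*Averaging.* Draw $i$ uniformly from $H$. The left side of (13) then averages to $f$. Given $H\setminus\{i\}$, the worker $i$ is uniform on the other $K-m+1$ workers, and $\sum_iN_i\le mT$. So $\mathbb E_{H\setminus\{i\}}N_i$ averages to at most $mT/(K-m+1)\le2mT/K$. By Jensen's inequality,

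$$
f\le2m/K+\sqrt{48}\,c .
$$

For large $c_0$ and small $c$, this is at most $1/576$. Then (12) is at least

$$
T\sqrt m\,\Delta/16\gtrsim\min\{sT,\sqrt{KT}/s\}.
$$

If labels are revealed after each round, replace $M$ by $Y$. The KL divergence per round is then at most $\frac32\Delta^2$. The choice $\Delta=\min\{u,c\sqrt{K/(mT)}\}$ gives the bound quoted in Section 5. ∎

**Proof of Theorem 2(b).** Assign the skills $(b,s,s)$ to a uniformly random ordered triple of distinct workers, and give the others skill zero. Let $\mathbb P_0$ be the law of the interaction when all skills are zero. Put

$$
T'=\min\Big\{T,\Big\lfloor\frac{K^2}{100m^2b^2s^2}\Big\rfloor\Big\}.
$$

The floor is at least $1$ for large $c_0$.

At most three skills are nonzero. So the answers of a committee $S$ have density $1+G$ relative to the uniform law, where

$$
G=\sum_{\{i,j\}\subseteq S}\theta_i\theta_jX_iX_j .
$$

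Here $|G|\le2bs+s^2\le1/2$, and $G=0$ unless $S$ contains at least two members of the triple. Using $-\log(1+G)\le-G+G^2$, the KL divergence of a round, computed under $\mathbb P_0$, is at most $\mathbb E_0G^2\le3b^2s^2$.

Under $\mathbb P_0$, the committees are independent of the triple. A committee contains at least two of its members with probability at most $3m^2/K^2$. The KL divergence of the first $T'$ rounds therefore averages to at most $9T'm^2b^2s^2/K^2\le0.09$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$.

Under $\mathbb P_0$, a committee meets the triple with probability at most $3m/K\le1/4$. Under the true instance, therefore, the committee misses the triple in at least half of the first $T'$ rounds on average. Each such round has regret $V^\star/2\ge b/2$, and every other round has nonnegative regret. The average regret is at least

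$$
bT'/4\gtrsim\min\{bT,\ K^2/(m^2bs^2)\}.\qquad∎
$$
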